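\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,pifont}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Nb}{\overline{\mathcal{N}}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ent}{\mathcal{H}}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}

\title{Optimal Transport Maps from One-Dimensional Links:\\ The Sharp Smoothness Threshold for Approximation at Finite Depth}
\author{Claude}
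\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kantorovich regression produces valid optimal transport maps by composing Kantorovich potentials with functions of one variable and adding the results. We determine what this operation can express when it is iterated with concave non-decreasing links, starting from translations and uniform contractions. Consider the quadratic cost on a compact convex domain in dimension $d\ge2$, and let $s\ge2$. Every $\C^s$ Kantorovich potential whose Brenier potential is uniformly convex is a uniform limit of such networks, of fixed depth and unlimited width, if and only if $s>\max\{2,d/2\}$. The depth depends on the smoothness and convexity bounds, but not on the accuracy. For $d\le4$ this covers all optimal maps between positive H\"older densities on smooth uniformly convex domains. When $s$ exceeds the threshold by a small $\alpha$, the least depth that suffices near the identity map has order $\log(1/\alpha)$, except in dimension four, where it has order $1/\alpha$. It matters that the links act on the Kantorovich potential: for every $L$ there is a potential of depth two that input convex networks of depth $L$ and any width miss by at least a constant times $L^{-1/(d-1)}$ in Wasserstein distance.
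\end{abstract}

\section{Introduction}
Regression with distribution-valued responses is well developed on the real line, where optimal transport maps are the non-decreasing functions [Ghodrati and Panaretos, 2022; Chen et al., 2023; Zhu and M\"uller, 2023]. In higher dimensions an optimal map is the gradient of a convex function [Brenier, 1991]. Most operations on maps destroy this property, and restoring it by projection requires optimization over multivariate convex functions.

Kim and Zhu [2026] avoid projection by working with Kantorovich potentials. Their model composes each predictor potential with a monotone link of suitable curvature, and adds the results subject to a budget on the links. The model is intrinsic, meaning that every prediction is an optimal map, and the links are functions of one variable in every dimension. This raises the question of how much is lost by keeping both properties. Kolmogorov [1957] showed that sums and univariate functions generate every continuous function. The corresponding question for optimal transport is whether finitely many layers of links suffice when every intermediate function must be a Kantorovich potential by construction.

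In this paper, we answer this question on the H\"older scale. We call the iterated models Kantorovich networks, and say that a potential has finite depth if it is a uniform limit of networks with a fixed number of layers. No restriction is placed on width. Among potentials with uniformly convex Brenier potential, smoothness $s\ge2$ guarantees finite depth exactly when
\[
s>s_*:=\max\{2,d/2\}
\]
(Theorem~\ref{thm:main}). Uniform convexity cannot be dropped, even for $\C^\infty$ potentials, and adding finitely many fixed predictor potentials to the inputs does not lower the threshold. We also find the order of the depth needed near the identity as $s\downarrow s_*$ (Theorem~\ref{thm:depth}). Thus, up to dimension four, the regularity supplied by Caffarelli's theory is already enough. Our results concern approximation; we do not study width or estimation from data.

Two features distinguish this problem from earlier work. First, the usual way to enforce convexity is to apply convex links to the Brenier potential. This gives input convex neural networks (ICNNs) [Amos et al., 2017; Makkuva et al., 2020] and their variants with learned links [Deschatre and Warin, 2025]. The universal approximation theorem of Chen et al.\ [2019] lets their depth grow with the accuracy. Bakaev et al.\ [2025a] bound the ICNN depth of exact representations of piecewise linear functions. Bakaev et al.\ [2025b] show that approximating a simplex with pairwise maxima needs depth logarithmic in the dimension, and Hundrieser et al.\ [2026] compare the two architectures by parameter count. The sublevel sets of a Brenier potential are convex, whereas a level set of a Kantorovich potential can have many components, and one link acts on all of them together. Kim and Zhu tie these components together for computational convenience. We show that this gives an advantage in depth that no width can offset, and that the positive part of our theorem is false for ICNNs when $d\le4$ (Theorem~\ref{thm:icnn}).

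Second, the weights of a Kantorovich network are unbounded, while its slope budget is exactly one. Results for norm-constrained networks therefore do not apply directly, although they are the closest in method. One hidden layer of bounded variation suffices for smoothness above $(d+3)/2$ [Yang and Zhou, 2023, following Barron, 1993]. Rademacher complexity gives lower bounds for deep networks when $s<d/2$ [Jiao et al., 2023], and Nakhleh and Nowak [2026] bound the entropy of deep variation spaces. Our construction multiplies slow amplitudes by fast oscillations, in the spirit of Nash [1954], and obtains products from squares as in Yarotsky [2017]. Our converse is an entropy comparison, an idea that goes back to Vitushkin [1954], with convexity taking the place of a norm constraint. Table~\ref{tab} summarizes the comparison.

\begin{table}[ht]
\centering
\begin{tabular}{l|cccc}
 & NN & ICNN & HyCNN & KN\\ \hline
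One-dimensional nonlinearities & \ding{51} & \ding{51} & \ding{55} & \ding{51}\\
Intrinsic & \ding{55} & \ding{51} & \ding{51} & \ding{51}\\
Finite depth for every $s>2$ when $2\le d\le4$ & \ding{51} & \ding{55} & \ding{51} & \ding{51}
\end{tabular}
\caption{Networks of unlimited width for uniformly convex $\C^s$ Brenier potentials. NN: unconstrained networks; HyCNN: the maxout networks of Hundrieser et al.\ [2026]; KN: Kantorovich networks. The last three entries of the bottom row are proved here.}
\label{tab}
\end{table}

\section{Preliminary}
Let $d\ge2$, let $\Omega\subset\R^d$ be compact and convex with non-empty interior, and let $\bar\nu$ be a probability measure on $\Omega$ with a density bounded away from zero. In regression, $\bar\nu$ is the barycenter of the responses. We write $Q(x)=\|x\|^2/2$, and $\ell$ always denotes an affine function. A function $\phi$ is \emph{$c$-concave} if its Brenier potential $Q-\phi$ is convex. In that case $T_\phi:=\id-\nabla\phi$ is the optimal map from $\bar\nu$ to $\nu_\phi:=(T_\phi)_\#\bar\nu$.

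If $\psi$ is $c$-concave and $\|\nabla^2\phi\|_{\mathrm{op}}\le1/2$ on $\R^d$, then
\begin{equation}\label{eq:stab}
\|\nabla\phi-\nabla\psi\|_{L^2(\bar\nu)}^2\le3\,W_2^2(\nu_\phi,\nu_\psi);
\end{equation}
see Manole et al.\ [2024]. Indeed, let $u=Q-\phi$ and let $u^*$ be its convex conjugate. The function $u(x)+u^*(y)-\langle x,y\rangle$ lies between $\frac13\|y-T_\phi(x)\|^2$ and $\|y-T_\phi(x)\|^2$. Among couplings of $\bar\nu$ and $\nu_\psi$, its integral is smallest for the one induced by $T_\psi$.

The space $\C^s(\R^d)$ consists of functions with bounded continuous derivatives up to order $\lfloor s\rfloor$, those of top order being $(s-\lfloor s\rfloor)$-H\"older if $s$ is not an integer. The space $\C^s(\Omega)$ consists of their restrictions, with the quotient norm. For $s\ge2$ we set
\[
\mathbb K^s(R,\gamma):=\{\phi\in\C^s(\Omega):\ \|\phi\|_{\C^s}\le R,\ \ \nabla^2\phi\preceq\gamma I_d\text{ on }\Omega\}.
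\]
The condition $\gamma<1$ expresses uniform convexity of the Brenier potential. It is also assumed in the multivariate asymptotic theory of Kim and Zhu [2026]. The letters $c,C$ denote positive constants that may change from line to line.

\section{Kantorovich Networks}
\subsection{Iterated composition operation}
Let $\mathbb F(\kappa)$ be the set of concave, non-decreasing, $\kappa$-Lipschitz functions on $\R$. The inputs are the potentials of the maps $x\mapsto(1-t)x+b$:
\[
\N_0:=\{tQ+\ell:\ 0\le t\le1\}.
\]
Each further layer applies links and adds the results:
\begin{equation}\label{eq:layer}
\N_{L+1}:=\Big\{\ell+\sum_{j=1}^nf_j\circ\phi_j:\ n\ge1,\ \phi_j\in\N_L,\ f_j\in\mathbb F(\kappa_j),\ \sum_{j=1}^n\kappa_j\le1\Big\}.
\end{equation}
This is the operation of Kim and Zhu without the centering term. Their budget involves curvature bounds for the $\phi_j$. We use only the bound $\nabla^2\phi_j\preceq I_d$, which holds automatically, so that no multivariate condition ever has to be checked.

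Let $\Nb_L$ be the closure of $\N_L$ under uniform convergence on $\Omega$. The \emph{depth} of $\phi$ is the least $L$ with $\phi\in\Nb_L$, and is infinite if there is none.

For comparison, let $\I_0$ be the affine functions. Let $\I_{L+1}$ consist of the finite sums $\ell+\sum_j\sigma_j\circ v_j$, where $v_j\in\I_L$ and each $\sigma_j$ is convex, non-decreasing and Lipschitz. On $\Omega$, the cone $\I_L$ contains every ICNN with $L$ hidden layers, whatever its width and activations.

\begin{lemma}\label{lem:basic}
(a) Every element of $\N_L$ is $c$-concave on $\R^d$.
(b) The sets $\N_L$ are convex, contain $0$ and increase with $L$. They are invariant under adding affine functions and under $\phi\mapsto\lambda^{-2}\phi(\lambda\,\cdot+x_0)$, $\lambda>0$. If $\phi\in\Nb_L$ and $f\in\mathbb F(1)$, then $f\circ\phi\in\Nb_{L+1}$.
(c) If $v\in\I_L$, then $Q-v\in\Nb_L$.
\end{lemma}

All proofs are given in the Appendix.

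\subsection{Single transport map}
The following theorem is our main result.

\begin{theorem}\label{thm:main}
Let $d\ge2$, $s\ge2$, $R>0$, $0<\gamma<1$ and $s_*=\max\{2,d/2\}$.
\begin{enumerate}
\item[(i)] If $s>s_*$, then $\mathbb K^s(R,\gamma)\subset\Nb_L$ for some finite $L=L(d,s,R,\gamma,\Omega)$.
\item[(ii)] If $s\le s_*$, then some $\phi\in\mathbb K^s(R,\gamma)$ has infinite depth and satisfies
\[
\inf_{\psi\in\N_L}W_2(\nu_\psi,\nu_\phi)>0\qquad\text{for every }L.
\]
\item[(iii)] There is a $c$-concave, infinitely differentiable function on $\R^d$ with infinite depth. Hence (i) fails for $\gamma=1$.
\end{enumerate}
\end{theorem}

The two terms in $s_*$ have different sources. The term $d/2$ is the smoothness at which a H\"older ball has the entropy of a Monte Carlo average. The term $2$ arises because an oscillation of frequency $N$ in a potential can have amplitude at most of order $N^{-2}$. Our construction reaches every smoothness above $s_L$ at depth $L$, near the identity, where
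\begin{equation}\label{eq:rec}
s_1=2+\frac d2,\qquad s_{L+1}=s_L-\frac{(s_L-2)(s_L-d/2)}{s_L+d/2}.
\end{equation}
The fixed points of this recursion are $2$ and $d/2$, and $s_L$ decreases to the larger one.

\begin{corollary}\label{cor:caff}
Let $\Omega,\Omega'$ be compact and uniformly convex with smooth boundaries. Let $\bar\nu,\nu$ have strictly positive densities in $\C^\alpha(\Omega)$ and $\C^\alpha(\Omega')$, where $\alpha>\max\{0,d/2-2\}$. Then the Kantorovich potential from $\bar\nu$ to $\nu$ has finite depth. In particular, any $\alpha>0$ suffices when $d\le4$.
\end{corollary}

\subsection{Euclidean and distributional predictors}
Let $Z$ be a Euclidean predictor with values in a compact convex set $\mathcal Z\subset\R^q$ with non-empty interior. Let
\[
\Phi(x,z)=\E[\phi_{\bar\nu\to\nu}(x)\mid Z=z]
\]
be the conditional mean of the response potential. Kim and Zhu take $\Phi$ linear in $z$, with $d$-variate coefficient functions. For smooth $\Phi$, one-dimensional links suffice without any linearity assumption.

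\begin{corollary}\label{cor:reg}
Suppose that $\Phi\in\C^s(\Omega\times\mathcal Z)$ with $s>\max\{2,(d+q)/2\}$, and that $\nabla_x^2\Phi\preceq\gamma I_d$ with $\gamma<1$. Then, for $\lambda$ large enough, $\Phi(x,z)-\lambda\|z\|^2$ has finite depth as a function on $\Omega\times\mathcal Z$.
\end{corollary}

The term $\lambda\|z\|^2$ does not change the transport in $x$. In the approximating networks, $z$ only shifts the levels of the potentials, and every node is $c$-concave in $x$ for every $z$.

One may also supply the potentials of distributional predictors as inputs. This does not change the threshold.

\begin{corollary}\label{cor:pred}
Fix $c$-concave functions $\phi^1,\dots,\phi^p:\R^d\to\R$, and replace $\N_0$ by
\[
\Big\{\ell+t_0Q+\sum_{j=1}^pt_j\phi^j:\ t_j\ge0,\ \sum_{j=0}^pt_j\le1\Big\}.
\]
Then Theorem~\ref{thm:main} and Theorem~\ref{thm:depth} below remain true. The exceptional potentials may depend on $\phi^1,\dots,\phi^p$.
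\end{corollary}

\begin{remark}\label{rmk:hy}
The lower bounds are proved for the larger cones $\M_L$ of Appendix~B, generated by sums and pairwise maxima. For $p=0$, the cone $\M_L$ contains the maxout HyCNNs of depth $L$. It lies in the closure of those of depth $L+1$, because $Q$ is a limit of networks with one layer. Hence maxout HyCNNs of unlimited width have the same threshold $s_*$.
\end{remark}

\section{Asymptotic Theory}
For $s>s_*$, let $L_*(s)$ be the least $L$ such that $\Nb_L$ contains a neighborhood of $0$ in $\C^s(\Omega)$. This is the depth needed for all small perturbations of the identity map with $\C^s$ potential.

\begin{theorem}\label{thm:depth}
As $\alpha\downarrow0$, with constants depending only on $d$,
\[
L_*(s_*+\alpha)\asymp\begin{cases}\log(1/\alpha),&d\ne4;\\ 1/\alpha,&d=4.\end{cases}
\]
\end{theorem}

We next compare links on the Kantorovich potential with links on the Brenier potential. The examples are built from
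\begin{equation}\label{eq:zeta}
\zeta_{r,K}(x)=\frac{r^2}{K^2}\cos\Big(K\sum_{i=1}^d\cos(x_i/r)\Big),\qquad 0<r\le1\le K,
\end{equation}
in which a single link acts on all the cells of a periodic potential.

\begin{theorem}\label{thm:icnn}
Let $d\ge2$ and $0<\gamma\le1/2$, and put $e_L(\phi)=\inf_{v\in\I_L}W_2((\nabla v)_\#\bar\nu,\nu_\phi)$.
\begin{enumerate}
\item[(i)] For every $L\ge1$ there is a smooth $\phi\in\Nb_2$ with $\|\nabla^2\phi\|_{\mathrm{op}}\le\gamma$ and $e_L(\phi)\ge cL^{-1/(d-1)}$. The constant $c>0$ does not depend on $L$.
\item[(ii)] There is a single $\phi\in\Nb_2\cap\C^{2+1/25}(\Omega)$ with $\|\nabla^2\phi\|_{\mathrm{op}}\le\gamma$ and $e_L(\phi)>0$ for every $L$.
\end{enumerate}
\end{theorem}

Under this Hessian bound, the maximum of $L$ tangent planes of $Q-\phi$ is an ICNN of width one with error $O(L^{-1/d})$. In the worst case, unlimited width can therefore improve the exponent at most from $1/d$ to $1/(d-1)$. We do not determine the exact exponent. By (ii), no estimator confined to ICNNs of a fixed depth is consistent for that map.

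\appendix
\section{Upper Bounds}
\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Any $f\in\mathbb F(\kappa)$ is an infimum of functions $a_kt+b_k$ with $0\le a_k\le\kappa$. If $\phi$ is $c$-concave, then
\[
\kappa Q-f\circ\phi=\sup_k\{(\kappa-a_k)Q+a_k(Q-\phi)-b_k\}
\]
is convex. This gives (a) by induction. Part (b) follows from \eqref{eq:layer}; for the rescaling, replace $f(t)$ by $\lambda^{-2}f(\lambda^2t)$.

For (c), write $-\sigma\circ v=f\circ(-\lambda v)$ with $f(t)=-\sigma(-t/\lambda)$. The Lipschitz constant of $f$ is as small as we wish for large $\lambda$. Since $\I_L$ is a cone, induction gives $-\I_L\subset\N_L$. Thus $(1-\epsilon)Q+\epsilon(-v/\epsilon)\in\N_L$, and we let $\epsilon\to0$.
\end{proof}

By rescaling, assume in this section that $\Omega\subset[-1,1]^d$. Define
\[
[g]_L:=\inf\{t>0:\ g/t\in\Nb_L\text{ and }-g/t\in\Nb_L\}.
\]
This is a seminorm with values in $[0,\infty]$. It is non-increasing in $L$ and lower semicontinuous under uniform convergence. A trigonometric polynomial has degree $N$ if its frequencies lie in $\mathbb Z^d\cap[-N,N]^d$.

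\begin{lemma}\label{lem:prod}
(a) $[\cos(\langle\omega,\cdot\rangle+b)]_1\le\|\omega\|^2$ for all $\omega\in\R^d$. If a real trigonometric polynomial $P$ of degree $N$ has $m$ frequencies and $|P|\le1$, then $[P]_1\le dN^2\sqrt m$.

(b) If $|g|,|h|\le1$ and $[g]_L,[h]_L,[g^2]_L,[h^2]_L\le A$, then $[gh]_{L+1}\le9A$.
\end{lemma}

\begin{proof}
(a) Let $\omega\neq0$. In an orthonormal basis containing $\omega/\|\omega\|$, the function $Q\pm\|\omega\|^{-2}\cos(\langle\omega,\cdot\rangle+b)$ is a sum of convex functions of single coordinates. It agrees on $\Omega$ with an element of $\I_1$, so Lemma~\ref{lem:basic}(c) applies. The second claim follows from $\sum_\omega|\widehat P(\omega)|\le\sqrt m$.

(b) The function $f(t)=t/2-At^2/4$ on $[-1/A,1/A]$ extends to an element of $\mathbb F(1)$. Let $\phi=(g\mp h)/(2A)$. Both $\phi$ and $-\phi$ lie in $\Nb_L$, and $|\phi|\le1/A$. Therefore
\[
\tfrac12f\circ\phi+\tfrac12f\circ(-\phi)=-\frac{(g\mp h)^2}{16A}\in\Nb_{L+1}.
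\]
By convexity, $\pm2gh=-(g\mp h)^2+g^2+h^2\in18A\,\Nb_{L+1}$.
\end{proof}

The recursion \eqref{eq:rec} can be written in either of the forms
\begin{equation}\label{eq:rec2}
s_{L+1}-2=\frac{d\,(s_L-2)}{s_L+d/2},\qquad s_{L+1}-\frac d2=\frac{(2+d/2)(s_L-d/2)}{s_L+d/2}.
\end{equation}
Hence $s_L>s_*$ for all $L$. Each step multiplies $s_L-s_*$ by at most $2d/(d+4)$ if $d<4$, and by at most $(d+4)/(2d)$ if $d>4$. If $d=4$, then $s_L-2=4/(L+1)$.

\begin{proposition}\label{prop:up}
If $s>s_L$, then $[\phi]_L\le C\|\phi\|_{\C^s(\Omega)}$, with $C=C(d,s,L)$.
\end{proposition}

\begin{proof}
Let $A_L(N)$ be the supremum of $[P]_L$ over real trigonometric polynomials of degree $N$ with $|P|\le1$. We claim that
\begin{equation}\label{eq:AL}
A_L(N)\le C_LN^{s_L}(\log2N)^{L-1}.
\end{equation}
This suffices. Indeed, $\phi$ has a periodic extension of comparable norm. By Jackson's theorem it is a sum $\sum_{j\ge0}P_j$, where $P_j$ has degree $2^j$ and $|P_j|\le C2^{-js}\|\phi\|_{\C^s}$.

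For $L=1$, \eqref{eq:AL} follows from Lemma~\ref{lem:prod}(a). Assume it for $L$, and let $P$ have degree $N$ with $|P|\le1$. Put
\[
\mu=\frac{2+d/2}{s_L+d/2}\in(0,1),\qquad M=\lceil N^\mu\rceil,\qquad n=(N/M)^d.
\]

\emph{Step 1: frequency blocks.} Let $\Lambda(\xi)=\prod_i(1-|\xi_i|)_+$, whose integer translates sum to one. Then
\[
P(x)=\sum_kg_k(x)e^{iM\langle k,x\rangle},\qquad g_k(x):=\sum_\omega\Lambda(\omega/M-k)\widehat P(\omega)e^{i\langle\omega-Mk,x\rangle}.
\]
Here $k\in\mathbb Z^d$ and $\|k\|_\infty\le2N/M$, so there are at most $Cn$ terms. Each $g_k$ has degree $M$. Let $F_M(x)=\sum_\omega\Lambda(\omega/M)e^{i\langle\omega,x\rangle}\ge0$ be the Fej\'er kernel. Expanding the right side gives
\[
\sum_kg_k(x)e^{iM\langle k,y\rangle}=M^{-d}\sum_{j\in\{0,\dots,M-1\}^d}F_M\Big(x-y-\frac{2\pi j}M\Big)P\Big(y+\frac{2\pi j}M\Big).
\]
The weights are non-negative and sum to one, as the case $P=1$ shows. Parseval's identity in $y$ now yields $\sum_k|g_k(x)|^2\le1$ for every $x$.

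\emph{Step 2: random signs.} Let $\varepsilon_k$ be independent symmetric signs, and put
\[
G(x)=\sum_k\varepsilon_kg_k(x),\qquad H(x)=\sum_k\varepsilon_ke^{iM\langle k,x\rangle}.
\]
Then $P=\E[GH]=\E[\operatorname{Re}G\operatorname{Re}H-\operatorname{Im}G\operatorname{Im}H]$. By Bernstein's inequality, the supremum of $|G|$ or $|H|$ is at most twice its maximum on a grid of $(CN)^d$ points. Hoeffding's inequality and Step 1 give the Salem--Zygmund bounds
\[
\E\|G\|_\infty^2\le C\log2N,\qquad\E\|H\|_\infty^2\le Cn\log2N.
\]

\emph{Step 3: multiplication.} Suppose $G\neq0$. Let $g$ be the real or imaginary part of $G/\|G\|_\infty$, and $h$ that of $H/\|H\|_\infty$. Then $[g]_L,[g^2]_L\le A_L(2M)$. The polynomials $h,h^2$ have degree $4N$ and frequencies in $M\mathbb Z^d$. Hence $[h]_1,[h^2]_1\le C\sqrt nN^2\le CM^{s_L}$, by the choice of $\mu$. Lemma~\ref{lem:prod}(b) gives
\[
[P]_{L+1}\le C\,\E\big[\|G\|_\infty\|H\|_\infty\big]\,M^{s_L}(\log2N)^{L-1}\le CN^{d/2+\mu(s_L-d/2)}(\log2N)^L.
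\]
The exponent equals $s_{L+1}$ by \eqref{eq:rec2}.
\end{proof}

Proposition~\ref{prop:up} and the estimates after \eqref{eq:rec2} prove the upper bounds in Theorem~\ref{thm:depth}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Choose $L_0$ and $s'$ with $s_{L_0}<s'<s$, and put $\gamma'=(1+\gamma)/2$. Extend $\phi\in\mathbb K^s(R,\gamma)$ to $\R^d$ with norm at most $2R$. Since $s>2$, there is $\delta>0$, depending only on the class, such that $u:=Q-\phi/\gamma'$ is convex on the $\delta$-neighborhood $\Omega_\delta$ of $\Omega$.

Let $v$ be the maximum of the tangent planes of $u$ at $L_1$ points forming a fine net of $\Omega_\delta$. Since $\max(w,\ell)=\ell+(w-\ell)_+$, we have $v\in\I_{L_1}$. Let $\varrho\ge0$ be a mollifier of radius $\tau<\delta/2$. On $\Omega$, the function $\varrho*v$ is a uniform limit of averages of translates of $v$. Thus $Q-\varrho*v\in\Nb_{L_1}$ by Lemma~\ref{lem:basic}(c).

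Consider
\[
e:=u-\varrho*v=(u-\varrho*u)+\varrho*(u-v),
\]
multiplied by a fixed cutoff that equals one on $\Omega$ and is supported in $\Omega_{\delta/2}$. The first term is small in $\C^{s'}$ for small $\tau$, because $s'<s$. For fixed $\tau$, the second is small in $\C^{s'}$ when $L_1$ is large. Both statements are uniform over the class. By Proposition~\ref{prop:up}, we can arrange that $[e]_{L_0}\le(1-\gamma')/\gamma'$. Then
\[
\phi=\gamma'(Q-\varrho*v)+(1-\gamma')\Big(-\frac{\gamma'e}{1-\gamma'}\Big)\in\Nb_{\max\{L_0,L_1\}}.\qedhere
\]
\end{proof}

\begin{proof}[Proofs of Corollaries~\ref{cor:caff} and~\ref{cor:reg}]
In Corollary~\ref{cor:caff}, we may lower $\alpha$ slightly so that it is not an integer. Under the stated hypotheses, the Brenier potential belongs to $\C^{2+\alpha}(\Omega)$ [Caffarelli, 1996; Villani, 2009, Theorem 12.50]. Its Hessian is bounded above, and its Hessian determinant is bounded below by the Monge--Amp\`ere equation. It is therefore uniformly convex, and Theorem~\ref{thm:main}(i) applies.

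In Corollary~\ref{cor:reg}, we may take $\gamma>0$. By the Schur complement criterion, the full Hessian of $\Phi-\lambda\|z\|^2$ is at most $\frac{1+\gamma}2I_{d+q}$ for large $\lambda$. Apply Theorem~\ref{thm:main}(i) in dimension $d+q$.
\end{proof}

\section{Lower Bounds}
Let $U=[0,1]^d$. Let $B'$ and $B$ be the closed balls about $0$ of radii $2d$ and $\rho=4d(d+2)$. All convex functions below are finite on $\R^d$. We use the \emph{interior estimate} [Evans and Gariepy, 1992, Section 6.3]: if the mean of $|w|$ over a ball of radius $t$ is $b$, and $w$ is convex, then $|w|+t\|\nabla w\|\le Cb$ on the concentric ball of radius $3t/4$.

\subsection{Two lemmas on convex functions}
Put $|w|_*=\min_\ell\|w-\ell\|_{L^1(B)}$. For $a\in B'$, let $\pi_a$ be the probability measure on $B$ with density $(1+(d+2)\langle a,y\rangle/\rho^2)/|B|$. Its mean is $a$, and its density lies between $1/(2|B|)$ and $3/(2|B|)$. The linear functional
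\[
\Theta_a(w):=\int w\,\rd\pi_a-w(a)
\]
vanishes on affine functions.

\begin{lemma}\label{lem:mass}
For convex $w$ and $a\in B'$, we have $c|w|_*\le\Theta_a(w)\le C|w|_*$. The function $a\mapsto-\Theta_a(w)$ is convex and $C|w|_*$-Lipschitz on $B'$.
\end{lemma}

\begin{proof}
For the lower bound, subtract a supporting affine function at $a$. For the upper and Lipschitz bounds, subtract the minimizer in $|w|_*$ and use the interior estimate. Convexity holds because $\int w\,\rd\pi_a$ is affine in $a$.
\end{proof}

Let $r\le1/(4d)$, and let $\A\subset U$ be a set of points at mutual distances at least $r$. For $a\in\A$, let $B_a$ be the closed ball about $a$ of radius $dr$. For convex $w$, define
\[
V_a=\conv\partial w(B_a),\qquad D_a(w)=\diam V_a,\qquad m_a(w)=\frac1r\Big(\frac1{|2B_a|}\int_{2B_a}w-w(a)\Big),
\]
where $2B_a$ is the concentric ball of twice the radius. Given $0<\eta\le1$, call $a$ \emph{thick} if $D_a>0$ and $V_a$ contains a ball of radius $\eta D_a$, and \emph{thin} otherwise. For thick $a$, choose such a ball, and call the concentric ball of half its radius the \emph{core} of $a$.

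\begin{lemma}\label{lem:cells}
(a) $D_a(w)\le Cm_a(w)$, $D_a(w)\le C|w|_*$ and $\sum_{a\in\A}m_a(w)\le Cr^{1-d}|w|_*$.

(b) No point belongs to more than $C\eta^{-d}$ cores.

(c) If $a$ is thin, there are a unit vector $e$ and $t\in\R$ such that
\[
\widetilde w(x):=w(x-\langle x-a,e\rangle e)+t\langle x-a,e\rangle
\]
satisfies $|w-\widetilde w|\le C\eta rD_a$ on $B_a$.
\end{lemma}

\begin{proof}
(a) The first two bounds follow from the interior estimate. For the first, apply it on $2B_a$ to $w$ minus a supporting function at $a$. The interior estimate and Poincar\'e's inequality also give
\[
m_a(w)\le C\diam\partial w(2B_a)\le Cr^{-1-d}\min_\ell\|w-\ell\|_{L^1(4B_a)}\le Cr^{1-d}\Delta w(4B_a),
\]
since the measure $\Delta w$ dominates the Hessian of $w$. The balls $4B_a\subset B'$ have bounded overlap, and $\Delta w(B')\le C|w|_*$.

(b) Suppose that the cores of $a\ne a'$ meet. Let $z,z'$ be their centers, $D=D_a+D_{a'}$ and $e=(a'-a)/\|a'-a\|$. Then $\|z-z'\|\le\eta D/2$. By thickness, there are $x\in B_a$, $x'\in B_{a'}$, $g\in\partial w(x)$ and $g'\in\partial w(x')$ with
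\[
\langle g-z,e\rangle\ge\eta D_a,\qquad\langle g'-z',e\rangle\le-\eta D_{a'}.
\]
Thus $\langle g'-g,e\rangle\le-\eta D/2$, while $\|g'-g\|\le2D$. Monotonicity of $\partial w$ gives
\[
0\le\langle g'-g,x'-x\rangle\le-\tfrac12\eta D\|a'-a\|+4drD.
\]
So $\|a'-a\|\le8dr/\eta$. For fixed $a$, at most $C\eta^{-d}$ points $a'$ satisfy this.

(c) The minimal width of a compact convex set is at most $C$ times its inradius [Steinhagen, 1921]. Hence $|\langle g,e\rangle-t|\le C\eta D_a$ on $V_a$ for some $e$ and $t$. Integrate in the direction $e$.
\end{proof}

\subsection{Entropy of convex hulls}
Let $\Ent_p(\G,\epsilon)$ be the logarithm of the $\epsilon$-covering number of $\G$ in $L^p(U)$. We use the following known facts.
\begin{enumerate}
\item[(E1)] A uniformly bounded and uniformly Lipschitz class of convex functions has $\Ent_\infty(\cdot,\epsilon)\le C\epsilon^{-d/2}$ [Bronshtein, 1976].
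\item[(E2)] For $\mathcal E\subset L^2(U)$, we have $\epsilon\,\Ent_2(\conv\mathcal E,\epsilon)^{1/2}\le C\int_0^{\diam\mathcal E}\Ent_2(\mathcal E,t)^{1/2}\rd t$. This combines the inequalities of Sudakov and Dudley [Ledoux and Talagrand, 1991].
\item[(E3)] In a Hilbert space, a convex combination of vectors of norm at most $b$ is within $b/\sqrt N$ of an average of $N$ of them (Maurey's sampling argument).
\item[(E4)] Let $\mathcal R$ be the closed convex hull, in $L^2$ of the unit disc in $\R^2$, of the functions $\pm(\langle e,y\rangle-b)_+$ with $\|e\|=1$ and $|b|\le2$. Its $\theta$-entropy is at most $C\theta^{-4/5}$ [Siegel and Xu, 2024].
\item[(E5)] The smooth functions supported in $U$ with $\C^s$ norm at most one have $\Ent_1(\cdot,\epsilon)\ge c\epsilon^{-d/s}$ for small $\epsilon$ (disjoint bumps and the Varshamov--Gilbert bound).
\end{enumerate}

Write $\Ent=\Ent_1$ if $d=2$ and $\Ent=\Ent_2$ if $d\ge4$. The case $d=3$ will be reduced to $d=2$. Say that $\G$ has \emph{deficit} $\delta\in(0,1/2]$ if
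\[
\Ent(\G,\epsilon)=O\big(\epsilon^{-(1-\delta)d/s_*}\big)\qquad\text{as }\epsilon\to0.
\]
Note that $d/s_*=1$ for $d=2$ and $d/s_*=2$ for $d\ge4$.

\begin{lemma}\label{lem:hull}
Let $\G$ be a class of convex functions that is bounded in $L^1(B)$ and has deficit $\delta$. Then $\conv\G$ has deficit $\delta/65$ if $d=2$, deficit $\delta/(1+3\delta)$ if $d=4$, and deficit $\delta/d$ if $d\ge5$.
\end{lemma}

\begin{proof}
The class is uniformly bounded and Lipschitz on $B'$. For $1/r$ an integer, divide $U$ into cubes $S_a$ of side $r$, and let $\A$ be the set of their centers. The functions that are affine on each cube and bounded by a fixed constant have $\epsilon$-entropy at most $Cr^{-d}\log(1/\epsilon)$. Let $\Pi$ be the orthogonal projection onto the cubewise affine functions, and put $e_w=w-\Pi w$. The operator $\Pi$ is bounded on $L^\infty$, uniformly in $r$, so $|e_w|\le CrD_a(w)$ on $S_a$. By Lemma~\ref{lem:cells}(a),
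\[
\|e_w\|_\infty\le Cr,\qquad\|e_w\|_1\le Cr^2.
\]

\emph{The case $d\ge5$.} The map $w\mapsto e_w$ is a contraction in $L^2$. The integral in (E2) for $\{e_w:w\in\G\}$ is therefore at most $Cr^\delta$, and
\[
\Ent_2(\conv\G,2\epsilon)\le Cr^{-d}\log(1/\epsilon)+Cr^{2\delta}\epsilon^{-2}.
\]
Taking $r\asymp\epsilon^{2/(d+2\delta)}$ gives every deficit below $2\delta/(d+2\delta)$, and in particular $\delta/d$.

\emph{The case $d=4$.} At the cost of an error $\epsilon$, replace $\G$ by a maximal $\epsilon$-separated subset in the supremum norm. By (E1), we then have $\Ent_\infty(\G,t)\le C\max\{t,\epsilon\}^{-2}$. Let $e_w'$ be $e_w$ truncated to $[-\lambda r^2,\lambda r^2]$, and let $e_w''=e_w-e_w'$.

We have $\|e'_w\|_2\le C\lambda^{1/2}r^2$, and $w\mapsto e_w'$ is a contraction in $L^2$. The integral in (E2) for $\{e'_w\}$ is thus at most $C(\lambda^{1/2}r^2)^\delta$. The function $e_w''$ vanishes outside a set of measure $C/\lambda$, so
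\[
\|e_w''-e_{v}''\|_2\le C\lambda^{-1/2}\|w-v\|_\infty.
\]
The integral for $\{e''_w\}$ is thus at most $C\lambda^{-1/2}\log(1/\epsilon)$. With $\lambda^{1/2}=r^{-2\delta/(1+\delta)}$, we obtain
\[
\Ent_2(\conv\G,4\epsilon)\le C\big(r^{-4}+r^{4\delta/(1+\delta)}\epsilon^{-2}\big)\log^2(1/\epsilon).
\]
Balancing the two terms gives every deficit below $\delta/(1+2\delta)$.

\emph{The case $d=2$.} Put $\theta=\epsilon^{\delta/13}$, and choose $r$ with $\theta r^2\asymp\epsilon$. At the cost of an $L^1$ error $2\epsilon$, assume that $\G$ is finite with $\log|\G|\le C\epsilon^{-1+\delta}$. Fix $w\in\G$ and take $\eta=\theta$. We distinguish three kinds of squares.

If $D_a\le\theta^{-5}r$, then $w$ is within $C\theta^{-5}r^2$ of an affine function on $S_a$.

Next consider the thick $a$ with $D_a>\theta^{-5}r$. The cores lie in a fixed ball, so Lemma~\ref{lem:cells}(b) gives $\sum D_a^2\le C\theta^{-4}$. Hence $\sum D_a\le C\theta/r$ over these squares. Replacing $w$ by a supporting affine function on each of them costs at most $Cr^3\sum D_a\le C\epsilon$ in $L^1$.

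On the remaining squares, $a$ is thin. Replacing $w$ by $\widetilde w$ costs at most $C\theta r^3\sum_aD_a\le C\epsilon$ in total. Up to an affine function, $\widetilde w$ is a convex function of one linear form whose slope varies by at most $D_a$. So on $S_a$ it is an affine function plus $rD_a\,g((x-a)/r)$ with $g\in\mathcal R$.

We have shown that $w$ is within $C\epsilon$ in $L^1$ of $P_w+E_w+R_w$. Here $P_w$ is bounded and affine on each square, $|E_w|\le C\theta^{-5}r^2$, and $R_w$ has the form $rD_a\,g((x-a)/r)$ on each $S_a$. We cover the convex combinations of the three parts separately.
\begin{itemize}
\item The parts $P_w$ contribute entropy $Cr^{-2}\log(1/\epsilon)$.
\item By (E3) with $N=\lceil\theta^{-12}\rceil$, the parts $E_w$ contribute $N\log|\G|\le C\epsilon^{-1+\delta/13}$ at accuracy $C\theta r^2$.
\item A convex combination of the $R_w$ has the same form, with numbers $\bar D_a\le C$ satisfying $\sum_a\bar D_a\le C/r$. These bounds survive rounding each $\bar D_a$ up to a multiple of $r$. Record the rounded values and, for each square, a point of a $\theta$-net of $\mathcal R$. The $L^1$ error is at most $C\theta r^3\sum_a\bar D_a\le C\epsilon$. By (E4), the entropy is at most $Cr^{-2}(\log(1/\epsilon)+\theta^{-4/5})$.
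\end{itemize}
Since $r^{-2}\asymp\theta/\epsilon$, the total is $O(\theta^{1/5}/\epsilon)=O(\epsilon^{-1+\delta/65})$.
\end{proof}

\subsection{Completion of the proofs}
We include the predictors of Corollary~\ref{cor:pred}, with $p=0$ allowed. Enlarging $\N_0$ preserves the upper bounds, so this will also prove that corollary. Let
\[
\M_0=\Big\{\ell+t_0Q+\sum_{j=1}^pt_j(Q-\phi^j):\ t_j\ge0\Big\},
\]
and let $\M_{L+1}$ consist of the finite sums of functions $\max(w,w')$ with $w,w'\in\M_L$.

On a compact interval, $f\in\mathbb F(\kappa)$ is a uniform limit of functions $b+\sum_ka_k\min(t,t_k)$ with $a_k\ge0$ and $\sum_ka_k\le\kappa$. Moreover $Q-\min(\phi,t_k)=\max(Q-\phi,Q-t_k)$. By induction, $Q-\N_L$ lies in the closure of $\M_L$ under uniform convergence on any compact set.

Put $\delta_L=\frac12\,65^{-L}$ for $d=2,3$, $\delta_L=1/(2+3L)$ for $d=4$, and $\delta_L=\frac12d^{-L}$ for $d\ge5$.

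\begin{proposition}\label{prop:low}
Let $E$ be a closed ball. Suppose that, for some $w_0$, the uniform closure of $\M_L$ on $E$ contains $w_0+\psi$ for all smooth compactly supported $\psi$ of sufficiently small $\C^s(\R^d)$ norm. Then $s\ge s_*(1+\delta_L)$.
\end{proposition}

\begin{proof}
For $d=3$, restrict all functions to a plane through the center of $E$. So assume $d\ne3$. After a rescaling, which only changes the predictors, we have $E=B$. Let
\[
\F_L=\{w\in\M_L:\|w\|_{L^1(B)}\le1\},\qquad\G_L=\{\max(w,w'):w,w'\in\F_L\}.
\]
We claim that $\F_{L+1}\subset C\conv\G_L$, as classes of functions on $B'$.

Let $v=\sum_jv_j\in\F_{L+1}$ with $v_j=\max(w_j,w_j')$. Let $c_j=|v_j|_*=\|v_j-\ell_j\|_{L^1(B)}$. Since $\Theta_0$ is linear, Lemma~\ref{lem:mass} gives $\sum_jc_j\le C$. Consequently $\sum_j\ell_j\in C\G_L$.

Suppose that $w_j(a)=v_j(a)$ for some $a\in B'$. Jensen's inequality and the interior estimate give
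\[
\int(w_j-\ell_j)\,\rd\pi_a\ge(v_j-\ell_j)(a)\ge-Cc_j.
\]
Together with $w_j\le v_j$, this yields $\|w_j-\ell_j\|_{L^1(B)}\le Cc_j$. If there is no such $a$, we replace $w_j$ by $w_j'$, which does not change $v_j$ on $B'$. The same applies with the roles exchanged. Thus $v_j-\ell_j\in Cc_j\G_L$ on $B'$. Since $0\in\G_L$, the claim follows.

The class $\F_0$ is bounded and finite dimensional, so it has deficit $1/2$. Also $\Ent(\G_L,2\epsilon)\le2\Ent(\F_L,\epsilon)$. By the claim and Lemma~\ref{lem:hull}, $\F_L$ has deficit $\delta_L$. The functions $w_0+\psi$ lie in the closure of $C\F_L$, so (E5) gives $d/s\le(1-\delta_L)d/s_*$.
\end{proof}

If $L=L_*(s_*+\alpha)$, the proposition gives $\alpha\ge2\delta_L$. This completes the proof of Theorem~\ref{thm:depth}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Fix a closed ball $E$ in the interior of $\Omega$. The set of $\phi\in\C^s(\R^d)$ that are uniform limits on $E$ of elements of $\N_L$ is closed. It has empty interior by Proposition~\ref{prop:low}. By Baire's theorem, there is $\phi$ of arbitrarily small norm outside all these sets. We may take $\phi\in\mathbb K^s(R,\gamma)$ and $\|\nabla^2\phi\|_{\mathrm{op}}\le1/2$. This $\phi$ has infinite depth.

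Suppose that $W_2(\nu_{\psi_n},\nu_\phi)\to0$ with $\psi_n\in\N_L$. By \eqref{eq:stab} and Poincar\'e's inequality, $\psi_n\to\phi$ in $L^2(\Omega)$ after adding constants. The functions $Q-\psi_n$ are convex, so the convergence is uniform on $E$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Rescale so that $B\subset\Omega$. Choose unit vectors $x_1,x_2,\dots$ with $g_k:=\inf_{j\ne k}\|x_j-x_k\|>0$. Let $E_k$ be the closed ball about $x_k$ of radius $g_k^2/16$. The function $\ell_k(x)=\langle x,x_k\rangle-1+g_k^2/8$ is at least $g_k^2/16$ on $E_k$, and at most $-g_k^2/4$ on every other $E_j$.

Apply Proposition~\ref{prop:low} with $s=2$ and $w_0=Q$. It gives a smooth convex $u_k$ that is not a uniform limit on $E_k$ of elements of $\M_k$. Let $\sigma$ be smooth, convex and non-decreasing, with $\sigma(t)=t_+$ for $|t|\ge1$. For large $\lambda_k$, the function $\sigma(u_k+\lambda_k\ell_k)$ equals $u_k+\lambda_k\ell_k$ on $E_k$ and vanishes on the other balls. If $\epsilon_k>0$ decreases fast enough, then
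\[
u=\sum_k\epsilon_k\,\sigma(u_k+\lambda_k\ell_k)
\]
is smooth and convex. On $E_k$ it is a positive multiple of $u_k$ plus an affine function. Since $\M_k$ is a cone invariant under adding affine functions, $Q-u\notin\Nb_k$ for every $k$.
\end{proof}

\section{Proof of Theorem~\ref{thm:icnn}}
Rescale so that $B\subset\Omega$. The normalization in Proposition~\ref{prop:low} loses a constant factor in each layer. The next lemma removes this loss for ICNNs. It is suggested by the use of the Steiner point in chasing nested convex bodies [Bubeck et al., 2020].

\begin{lemma}\label{lem:psi}
To each finite non-empty $\A\subset U$ one can assign a continuous linear functional $\Psi_\A$ on $\C(B)$, vanishing on affine functions, such that for convex $w,w'$:
\begin{enumerate}
\item[(a)] $c|w|_*\le\Psi_\A(w)\le C|w|_*$, with constants depending only on $d$;
\item[(b)] $\Psi_\A(w)\le\Psi_\A(w')$ if $w\le w'$ with equality on $\A$;
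\item[(c)] $\Psi_{\A'}(w)\le\Psi_\A(w)$ if $\emptyset\ne\A'\subset\A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\xi$ be a standard Gaussian vector and $h_\A(\xi)=\max_{a\in\A}\langle a,\xi\rangle$. Then $\nabla h_\A(\xi)\in\A$ almost surely. Put
\[
N_\A(w)=\E\,\Theta_{\nabla h_\A(\xi)}(w),\qquad b(\A)=\E[\|\xi\|h_\A(\xi)].
\]
Then $|b(\A)|\le C$, and $N_\A$ satisfies (a) and (b) by Lemma~\ref{lem:mass} and the definition of $\Theta_a$.

Let $g(a)=-\Theta_a(w)$, $h_0=h_{\A'}$, $h_1=h_\A$ and $h_t=(1-t)h_0+th_1$. These functions are convex, and $h_0\le h_1$. After mollifying $g,h_0,h_1$, Gaussian integration by parts gives
\begin{align*}
\frac{\rd}{\rd t}\E g(\nabla h_t)&=\E\Big[(h_1-h_0)\Big(\langle\xi,\nabla g(\nabla h_t)\rangle-\operatorname{tr}\big(\nabla^2g(\nabla h_t)\nabla^2h_t\big)\Big)\Big]\\
&\le C|w|_*\E[\|\xi\|(h_1-h_0)],
\end{align*}
because the trace is non-negative. Integrate in $t$ and remove the mollification. This gives
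\[
N_{\A'}(w)-N_\A(w)\le C_2N_\A(w)\,(b(\A)-b(\A')).
\]
Hence $\Psi_\A=e^{C_2b(\A)}N_\A$ has all three properties.
\end{proof}

\emph{Step 1: the examples have depth at most two.} Let $S(y)=\sum_i\cos y_i$ and $S_r(x)=S(x/r)$. By Lemma~\ref{lem:prod}(a), $[r^2S_r]_1$ and $[r^2S_r^2]_1$ are bounded by a constant depending only on $d$. The functions
\[
h_\pm(t)=\pm K^{-2}\cos(Kt)-t^2/2+(d+1)t
\]
are concave, and $0\le h_\pm'\le2d+2$ on $[-d,d]$. Hence $r^2h_\pm(S_r)\in C\Nb_2$. Since
\[
\pm\zeta_{r,K}=r^2h_\pm(S_r)+r^2\big(S_r^2/2-(d+1)S_r\big),
\]
we have $[\zeta_{r,K}]_2\le C$. Differentiation and interpolation also give
\[
\|\nabla^2\zeta_{r,K}\|_{\mathrm{op}}\le d+1,\qquad\|\zeta_{r,K}\|_{\C^{2+\alpha}}\le C(K/r)^\alpha\quad(0<\alpha<1).
\]

\emph{Step 2: test functionals.} Let $r\le1/(4d)$ and $\A=U\cap2\pi r\mathbb Z^d$, so that $|\A|\asymp r^{-d}$. Fix a smooth non-zero $\chi\ge0$ supported in the unit ball, and put
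\[
\beta=\chi\cos(KS),\qquad J_a(w)=\frac1r\int w(a+ry)\,\Delta\beta(y)\,\rd y.
\]
The functional $J_a$ vanishes on affine functions. For convex $w$, moving the Laplacian onto $w$ gives $|J_a(w)|\le CD_a(w)$.

On the unit ball, $\nabla^2S\preceq-\cos(1)I_d$. By van der Corput's lemma [Stein, 1993, Chapter VIII], the integral of $\beta$ over any line is therefore $O(K^{-1/2})$. Take $\eta=K^{-5/2}$, and suppose that $a$ is thin for $w$. The measure $\Delta\widetilde w$ is invariant in the direction $e$, so $|J_a(\widetilde w)|\le CK^{-1/2}D_a$. By Lemma~\ref{lem:cells}(c), $|J_a(w-\widetilde w)|\le CK^2\eta D_a$. Hence there is $C_0=C_0(d)$ such that
\[
\Gamma_a(w):=|J_a(w)|-C_0K^{-1/2}m_a(w)\le0\qquad\text{whenever $a$ is thin for $w$.}
\]

\emph{Step 3: each layer adds little.} We claim that, for $v\in\I_L$ and non-empty $\A'\subset\A$,
\begin{equation}\label{eq:ind}
\sum_{a\in\A'}\Gamma_a(v)\le C_1K^{5d}L\,\Psi_{\A'}(v),
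\end{equation}
with $C_1=C_1(d)$. Both sides vanish for $L=0$. Assume the claim for $L$.

The left side is sublinear in $v$ and the right side is linear. Both are continuous under uniform convergence on $B$, and unchanged by adding affine functions. On a compact interval, a convex non-decreasing link is a uniform limit of constants plus positive combinations of functions $(t-t_k)_+$. It therefore suffices to treat $v=w_+$ with $w\in\I_L$.

Let $\A''=\{a\in\A':w\ge0\text{ on }B_a\}$. For $a\in\A''$ we have $J_a(v)=J_a(w)$ and $m_a(v)\ge m_a(w)$. If $\A''$ is non-empty, the induction hypothesis and Lemma~\ref{lem:psi}(b),(c) give
\[
\sum_{a\in\A''}\Gamma_a(v)\le C_1K^{5d}L\,\Psi_{\A''}(w)\le C_1K^{5d}L\,\Psi_{\A'}(v).
\]
For $a\in\A'\setminus\A''$, the function $v$ attains its minimum in $B_a$, so its set $V_a$ contains $0$. Only the points that are thick for $v$ contribute positively. If such a point has $t/2<D_a(v)\le t$, its core has radius at least $\eta t/4$ and lies in the ball of radius $t$ about $0$. By Lemma~\ref{lem:cells}(b), there are at most $C\eta^{-2d}=CK^{5d}$ such points. Summing over dyadic $t\le C|v|_*$ gives
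\[
\sum_{a\in\A'\setminus\A''}\Gamma_a(v)\le CK^{5d}|v|_*\le C_1K^{5d}\Psi_{\A'}(v).
\]
This proves \eqref{eq:ind}. With Lemma~\ref{lem:cells}(a), we conclude that
\begin{equation}\label{eq:key}
\mathcal J(v):=r^{d-1}\sum_{a\in\A}|J_a(v)|\le C\big(K^{-1/2}+K^{5d}Lr^{d-1}\big)|v|_*,\qquad v\in\I_L.
\end{equation}

\emph{Step 4: conclusion.} Integration by parts and van der Corput's lemma give
\[
J_a(\zeta_{r,K})=-\frac r2\int\chi\|\nabla S\|^2+O(rK^{-1/2}),\qquad J_a(Q)=O(rK^{-1/2}).
\]
So $\mathcal J(\zeta_{r,K})\ge c$ for large $K$, and $\mathcal J(Q)\le CK^{-1/2}$. A single integration by parts shows that $\mathcal J(g)\le C(K/r)\|\nabla g\|_{L^2(B)}$ for every $g\in H^1(B)$.

For (i), fix $t>0$ so small that $\phi=t\zeta_{r,K}$ lies in $\Nb_2$ and has Hessian norm at most $\gamma$, for all $r$ and $K$. Let $v\in\I_L$ and $\varepsilon=\|\nabla(Q-\phi-v)\|_{L^2(B)}$. If $\varepsilon\le1$, then $|v|_*\le C$, and \eqref{eq:key} gives
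\[
ct\le C\big(K^{-1/2}+K^{5d}Lr^{d-1}+K\varepsilon/r\big).
\]
Choose $K$ to be a large constant, and then $r=c'L^{-1/(d-1)}$ with $c'$ small. We get $\varepsilon\ge c''L^{-1/(d-1)}$, a bound that also holds when $\varepsilon>1$. Now apply \eqref{eq:stab} with $\psi=Q-v$.

For (ii), let $\alpha=1/25$. Let $X$ be the space of functions on $\R^d$ with finite norm $\|\phi\|_{\C^{2+\alpha}}+[\phi]_2$. It is complete because $[\cdot]_2$ is lower semicontinuous. Let $X_L$ be the closed set of $\phi\in X$ for which $Q-\phi$ lies in the $H^1(B)$-closure of $\I_L$. Inequality \eqref{eq:key} extends to this closure.

Suppose that $X_L$ contains a ball about $\phi_0$. By Step 1, it contains $\phi_0+t\zeta_{r,K}$ with $t=c(r/K)^\alpha$. Apply \eqref{eq:key} to $Q-\phi_0$ and to $Q-\phi_0-t\zeta_{r,K}$. For large $K$, this gives
\[
(r/K)^\alpha\le C\big(K^{-1/2}+K^{5d}Lr^{d-1}\big).
\]
With $K=r^{-1/11}$, it reads $r^{12/275}\le C(r^{1/22}+Lr^{(6d-11)/11})$. This fails as $r\to0$, since $12/275<1/22<(6d-11)/11$. So each $X_L$ is nowhere dense. By Baire's theorem, there is $\phi$ of arbitrarily small norm in $X$ that lies in no $X_L$. By \eqref{eq:stab}, $e_L(\phi)>0$ for every $L$. \qed

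\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Amos, B., Xu, L., \& Kolter, J. Z. (2017). Input convex neural networks. \emph{ICML}.

Bakaev, E., Brunck, F., Hertrich, C., Reichman, D., \& Yehudayoff, A. (2025a). On the depth of monotone ReLU neural networks and ICNNs. arXiv:2505.06169.

Bakaev, E., Brunck, F., \& Yehudayoff, A. (2025b). Approximation depth of convex polytopes. arXiv:2507.07779.

Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory}, 39.

Brenier, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.}, 44.

Bronshtein, E. M. (1976). $\varepsilon$-entropy of convex sets and functions. \emph{Siberian Math. J.}, 17.

Bubeck, S., Klartag, B., Lee, Y. T., Li, Y., \& Sellke, M. (2020). Chasing nested convex bodies nearly optimally. \emph{SODA}.

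Caffarelli, L. A. (1996). Boundary regularity of maps with convex potentials II. \emph{Ann. of Math.}, 144.

Chen, Y., Lin, Z., \& M\"uller, H.-G. (2023). Wasserstein regression. \emph{J. Amer. Statist. Assoc.}, 118.

Chen, Y., Shi, Y., \& Zhang, B. (2019). Optimal control via neural networks: A convex approach. \emph{ICLR}.

Deschatre, T., \& Warin, X. (2025). Input convex Kolmogorov Arnold networks. arXiv:2505.21208.

Evans, L. C., \& Gariepy, R. F. (1992). \emph{Measure Theory and Fine Properties of Functions}. CRC Press.

Ghodrati, L., \& Panaretos, V. M. (2022). Distribution-on-distribution regression via optimal transport maps. \emph{Biometrika}, 109.

Hundrieser, S., Kong, I., \& Schmidt-Hieber, J. (2026). Hyper input convex neural networks for shape constrained learning and optimal transport. arXiv:2604.26942.

Jiao, Y., Wang, Y., \& Yang, Y. (2023). Approximation bounds for norm constrained neural networks with applications to regression and GANs. \emph{Appl. Comput. Harmon. Anal.}, 65.

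Kim, K., \& Zhu, C. (2026). Kantorovich regression analysis of random distributions with mixed predictors. arXiv:2603.08511.

Kolmogorov, A. N. (1957). On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. \emph{Dokl. Akad. Nauk SSSR}, 114.

Ledoux, M., \& Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

Makkuva, A., Taghvaei, A., Oh, S., \& Lee, J. (2020). Optimal transport mapping via input convex neural networks. \emph{ICML}.

Manole, T., Balakrishnan, S., Niles-Weed, J., \& Wasserman, L. (2024). Plugin estimation of smooth optimal transport maps. \emph{Ann. Statist.}, 52.

Nakhleh, J., \& Nowak, R. D. (2026). Deep neural variation spaces: A unifying perspective on depth and complexity. arXiv:2607.05546.

Nash, J. (1954). $C^1$ isometric imbeddings. \emph{Ann. of Math.}, 60.

Siegel, J. W., \& Xu, J. (2024). Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. \emph{Found. Comput. Math.}, 24.

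Stein, E. M. (1993). \emph{Harmonic Analysis}. Princeton University Press.

Steinhagen, P. (1921). \"Uber die gr\"o\ss te Kugel in einer konvexen Punktmenge. \emph{Abh. Math. Sem. Univ. Hamburg}, 1.

Villani, C. (2009). \emph{Optimal Transport: Old and New}. Springer.

Vitushkin, A. G. (1954). On Hilbert's thirteenth problem. \emph{Dokl. Akad. Nauk SSSR}, 95.

Yang, Y., \& Zhou, D.-X. (2023). Optimal rates of approximation by shallow ReLU$^k$ neural networks and applications to nonparametric regression. arXiv:2304.01561.

Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94.

Zhu, C., \& M\"uller, H.-G. (2023). Autoregressive optimal transport models. \emph{J. R. Stat. Soc. Ser. B}, 85.

\endgroup
\end{document}
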